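\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{rounded corners,colback=white}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\DS}{\operatorname{DS}}

\title{A Theory of Learning Threshold Cascades without Activation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear threshold model, influence spreads from a seed set, and a node becomes active when the total weight of its active in-neighbors reaches its threshold. Narasimhan, Parkes and Singer \cite{NPS15} studied PAC learning of the map from the seed set to the final active set. They stated an upper bound of $\widetilde O((r+n)/\varepsilon)$ examples for networks with $n$ nodes and $r$ edges, and left open lower bounds and extensions to more general models.

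We determine the worst-case sample complexity up to a constant factor. Let $r\ge 2n$, and let $s$ bound the size of the strongly connected components. If activation times are observed, it is $\Theta((r+\log(1/\delta))/\varepsilon)$. If only final sets are observed, it is
\[
\Theta\left(\frac{r\log(2s)+\log(1/\delta)}{\varepsilon}\right).
\]
The latter upper bound extends to arbitrary monotone local rules, with the sum of their VC dimensions in place of $r$. We also show that, under a standard hardness assumption, polynomial-time learning is impossible without activation times. Finally, the known argument for a near-linear VC dimension uses a step that is false, and we give a different proof.

The lower bounds adapt two ideas from the study of autoregressive learning in \cite{DMM26}: merging many rare events into one informative bit, and using a latch to make the rest of the feedback redundant.
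\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

People often adopt a product or an opinion once enough of their acquaintances have done so. Threshold models \cite{Gra78,KKT03} describe this process by giving every individual a local rule and applying these rules until nothing changes. Algorithms that choose whom to target usually take the rules as input. In practice, the outcome of a campaign has to be predicted from the outcomes of earlier ones.

Records of an earlier cascade come in two forms. Under \emph{full observation}, we know when each individual became active, and hence which of her neighbors preceded her. Every cascade then supplies labeled examples for every local rule. Under \emph{partial observation}, we only know who was active at the start and who was active at the end. If a group of friends all adopted the product, we cannot tell which of them convinced the others.

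Both settings were formalized in the PAC model by \cite{NPS15}, who stated near-linear upper bounds on the sample complexity and gave an efficient algorithm for full observation. They asked for sample complexity lower bounds, and whether their results extend to more general models. Their bounds do not distinguish between the two forms of observation.

A parallel distinction has recently been studied for language models, where the learner sees either a whole chain of thought or only its last token \cite{Jos25,HMM26}. Doron-Arad, Mehalel and Mossel \cite{DMM26} showed that for Littlestone classes, hiding the chain can cost a logarithmic factor, and essentially no more. Their lower bound uses many tests that almost always give the same answer, and arranges for the last token to report whether any of them gave the rare one.

We show that feedback loops in a network can do the same. We also prove a matching upper bound, by a new argument, since activation rules may have Littlestone dimension much larger than their number of parameters.

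\subsection{The cascade learning model}

Let $G=(V,E)$ be a known directed graph with $n$ nodes, $r$ edges and no self-loops. Write $N(v)$ for the in-neighbors of $v$, and $s_v$ for the size of its strongly connected component. A \emph{local rule} for $v$ is a function $f_v:2^V\to\{0,1\}$ that depends only on $A\cap N(v)$ and is \emph{monotone}: $f_v(A)\le f_v(B)$ whenever $A\subseteq B$. Given rules $f=(f_v)_{v\in V}$ and a \emph{seed set} $X\subseteq V$, let
\[
A_0=X,\qquad A_{t+1}=A_t\cup\{v: f_v(A_t)=1\}.
\]
The process is stationary after $n$ rounds. We call $(A_0,\dots,A_n)$ the \emph{trajectory} and $F^f(X):=A_n$ the \emph{final set}. In the \emph{linear threshold} (LT) model,
\[
f_v(A)=1\Big[\sum_{u\in A\cap N(v)}w_{uv}\ge\theta_v\Big],
\]
with unknown $w_{uv},\theta_v\ge0$. As in \cite{NPS15}, the thresholds are fixed parameters. Scaling the parameters of a node does not change its rule, so we do not normalize them.

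The learner receives independent seed sets from an unknown distribution. Each comes with its trajectory (full observation) or its final set (partial observation) under unknown target rules $f$. The learner outputs any function $\widehat F:2^V\to2^V$. Its \emph{exact error} is $\Pr_X[\widehat F(X)\ne F^f(X)]$. Its \emph{Hamming error}, the measure used in \cite{NPS15}, is $\E_X|\widehat F(X)\triangle F^f(X)|/n$. The \emph{sample complexity} is the least number of examples with which some learner guarantees error at most $\varepsilon$ with probability at least $1-\delta$.

We prove upper bounds for the exact error and lower bounds for the Hamming error, so all of them hold for both. Throughout, $n\ge2$, $\varepsilon,\delta\le1/100$, and $\log$ has base two.

\section{Results}

We call $(n,r,s)$ \emph{admissible} if $n$ exceeds a sufficiently large universal constant, $2n\le r\le n^2$, and $1\le s\le n$. An \emph{$(n,r,s)$-graph} has $n$ nodes, at most $r$ edges, and strongly connected components of size at most $s$. Taking $s=n$ places no restriction on the components.

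\subsection{Learning with full observation}

We begin with the benchmark against which partial observation will be measured.

\begin{theorem}\label{thm:full}
For admissible $(n,r,s)$, the largest sample complexity of the LT model with full observation, over all $(n,r,s)$-graphs, is
\[
\Theta\left(\frac{r+\log(1/\delta)}{\varepsilon}\right).
\]
The upper bound is attained in polynomial time.
\end{theorem}

The proof is in Section~\ref{sec:full}. The upper bound is a support vector argument, of the kind used for chain-of-thought learning in \cite{HMM26}.

\subsection{Learning with partial observation}

Our main question is the following.

\begin{tcolorbox}
\centering How many more cascades are needed when activation times are not recorded?
\end{tcolorbox}

We first give an upper bound for every graph and all monotone rules.

\begin{theorem}\label{thm:upper}
Suppose that each $f_v$ belongs to a known class $\cF_v$ of local rules. Then the sample complexity with partial observation is
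\[
O\left(\frac{\sum_{v}\VC(\cF_v)\log(2s_v)+\log(1/\delta)}{\varepsilon}\right).
\]
\end{theorem}

The duration of the cascades plays no role in this bound. It cannot be improved in general, even for linear thresholds.

\begin{theorem}\label{thm:main}
For admissible $(n,r,s)$, the largest sample complexity of the LT model with partial observation, over all $(n,r,s)$-graphs, is
\[
\Theta\left(\frac{r\log(2s)+\log(1/\delta)}{\varepsilon}\right).
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. They answer both questions of \cite{NPS15} for threshold models. An unknown network is a complete graph on which some weights are zero. Thus, for constant $\delta$, learning with an unknown network takes $\Theta(n^2/\varepsilon)$ cascades with activation times and $\Theta(n^2\log n/\varepsilon)$ without them.

\subsection{Computational complexity}

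The learner of Theorem~\ref{thm:upper} is inefficient. This is unavoidable under the following assumption, which by \cite{KS09} follows from the hardness of the $\widetilde O(d^{1.5})$-unique shortest vector problem in dimension $d$.

\begin{assumption}\label{ass:hard}
Intersections of $d$ halfspaces over $\{\pm1\}^d$ are not PAC learnable in polynomial time, even improperly.
\end{assumption}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:hard}, no algorithm learns the LT model on all graphs from partial observation in time polynomial in $n,1/\varepsilon,1/\delta$, using hypotheses that can be evaluated in polynomial time.
\end{theorem}

Theorem~\ref{thm:hard} is proved in Section~\ref{sec:lower}.

\subsection{The VC dimension}

For a node $v$, let $\cH_v$ be the class of functions $X\mapsto1[v\in F^f(X)]$ in the LT model. The upper bound of \cite{NPS15} is derived from the claim that $\VC(\cH_v)=\widetilde O(r+n)$. Its proof asserts that running one more round with the same weights does not increase the VC dimension (see the restatement in \cite[Lemma~4]{WT22}). This assertion is false. In the network of Section~\ref{sec:lower}, the state of one node has VC dimension $O(n)$ after a single round and $\Omega(r\log n)$ at the end. The near-linear bound is nevertheless true.

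\begin{theorem}\label{thm:vc}
For every graph and node, $\VC(\cH_v)=O((r+n)\log^2n)$. For admissible $(n,r,n)$, some $(n,r,n)$-graph has a node with $\VC(\cH_v)=\Omega(r\log n)$.
\end{theorem}

The proof is in Section~\ref{sec:vc}. A factor of $\log n$ remains open here. Theorem~\ref{thm:upper} avoids it by not using uniform convergence.

\section{Proof sketches of the main results}

\subsection{Proof sketch of Theorem~\ref{thm:upper}: the upper bound}

The final set is the smallest superset of the seeds that activates no further node. A hypothesis can therefore be wrong in two ways. It may \emph{overshoot}, by activating a node outside the true final set, or it may \emph{stop early}. Overshooting can be detected by evaluating each hypothesized rule once, on the true final set. These evaluation points do not depend on the hypothesis, so Sauer's lemma applies to them. Stopping early has no such test.

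However, if $f'$ stops early when the target is $f$, then $f$ overshoots when the target is $f'$. For an exchangeable random pair $(f,f')$, overshooting thus accounts for at least half of the disagreements. This bounds the DS dimension. We apply the argument to each strongly connected component separately.

\subsection{Proof sketch of Theorem~\ref{thm:main}: the lower bound}

Place $k$ nodes on a directed cycle with heavy edges. If one of them becomes active, they all do, so the final set records only the OR of $k$ threshold tests. As with the latch of \cite{DMM26}, all remaining feedback is a copy of one bit.

Following the hard class of \cite{DMM26}, we let each test accept only about a $1/k$ fraction of the instances. Here a test is a random line through a grid with $\Theta(\log k)$ columns. The union of the lines nearly determines them, and so carries $\Omega(\log k)$ bits per line. The remaining difficulty is that seed sets are Boolean. Writing grid coordinates in binary would spend $\log k$ edges per test and cancel the gain. We use Fourier coefficients to fit $\Omega(d)$ independent grid tests into one threshold rule with $d$ Boolean inputs.

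\section{Future work}

\paragraph{The VC dimension.} Is the lower bound of Theorem~\ref{thm:vc} tight? Relatedly, our optimal learner is improper, and we do not know the exact sample complexity of empirical risk minimization.

\paragraph{Random thresholds.} In \cite{KKT03} the thresholds are redrawn for every cascade. Our results concern deterministic rules, and do not determine the value of activation times in that model.

\section{Additional related work}

\paragraph{Learning network dynamics.} The framework of \cite{NPS15} was extended to randomly missing observations in \cite{HXKL16}, and to competing cascades in \cite{WT22}. Learning a network from threshold dynamics is studied in \cite{Qiu24,CEPT26}. If activations are not permanent, iteration is far more costly: one autoregressive threshold function with $d$ weights can have VC dimension $\Theta(d^2)$ \cite{DMM26b}.

\paragraph{Unions of concepts.} That $k$-fold unions can multiply the VC dimension by $k\log k$ was shown in \cite{EA07}, for points and lines in \cite{Eis09}, and for halfspaces with real inputs in \cite{CMK19}. Lemma~\ref{lem:lines} is a version of this phenomenon with small integer coordinates. For Boolean inputs, Maass \cite{Maa94} obtained VC dimension $\Omega(w\log w)$ with $w$ weights in depth three. We need a plain union of halfspaces on the cube, because the latch hides the inner nodes only when the output is one.

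\section{Technical preliminaries}

\subsection{Closed sets}

Fix rules $f$ and a set $C\subseteq V$. A set $A$ is \emph{$C$-closed} if $f_v(A)=0$ for all $v\in C\setminus A$. Let $F^f_C(Z)$ be the final set of the cascade from $Z$ in which only nodes of $C$ may become active. This set is $C$-closed. By monotonicity and induction on the rounds,
\begin{equation}\label{eq:least}
Z\subseteq A\ \text{ and }\ A\text{ is $C$-closed}\quad\Longrightarrow\quad F_C^f(Z)\subseteq A.
\end{equation}

\subsection{Dimensions and learnability}

All domains and label sets below are finite. By Sauer's lemma, the number of labelings of $m$ points by a binary class of VC dimension $D$ is at most
\begin{equation}\label{eq:sauer}
\sum_{j\le D}\binom mj\le\lambda^{-D}(1+\lambda)^m\le\lambda^{-D}e^{\lambda m}\qquad\text{for every }\lambda\in(0,1].
\end{equation}

\begin{theorem}[\cite{BEHW89,EHKV89}]\label{thm:paclower}
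Learning the class of all binary functions on $D\ge3$ points, with error $\varepsilon'\le1/8$ and failure probability $\delta\le1/100$, requires $\Omega((D+\log(1/\delta))/\varepsilon')$ examples.
\end{theorem}

For a set $Y$ of label sequences of length $m$, an \emph{$i$-line} is a maximal subset of $Y$ whose members agree outside coordinate $i$.

\begin{definition}[DS dimension \cite{DS14}]
A nonempty set $Y$ is a \emph{pseudo-cube} if every $i$-line has at least two members, for every $i$. For a class $\cH$, $\DS(\cH)$ is the largest $m$ such that the restriction of $\cH$ to some $m$ instances contains a pseudo-cube.
\end{definition}

A prediction rule has \emph{leave-one-out bound} $M$ if it ignores the order of its training examples and, in every realizable sample, at most $M$ examples are mispredicted when it is trained on all the others.

The next two lemmas are known, and we include their short proofs. The first is due to Pabbaraju \cite{Pab26}, building on \cite{HMMS26}.

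\begin{lemma}\label{lem:ds}
Every class $\cH$ has a prediction rule with leave-one-out bound $D=\DS(\cH)$.
\end{lemma}

\begin{proof}
Let $Y$ be the restriction of $\cH$ to a set of instances, and let $W\subseteq Y$. We claim that $\R^W$ is spanned by functions of at most $D$ coordinates. Otherwise, some $\psi\ne0$ is orthogonal to all of them. The marginal of $\psi$ on a coordinate set $T$ is obtained by summing over sequences with the same restriction to $T$. Take a minimal $T$ with a nonzero marginal. Then $|T|>D$. By minimality this marginal sums to zero along each line, so its support is a pseudo-cube, a contradiction.

Choose a basis of such functions. Those that do not use coordinate $i$ are constant on $i$-lines, so there are at most $\ell_i$ of them, where $\ell_i$ is the number of $i$-lines meeting $W$. Summing over the lines $L$ of $Y$ in all directions, we get
\[
\sum_L(|L\cap W|-1)_+=\sum_i(|W|-\ell_i)\le D|W|.
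\]
Consider the flow network with capacity $|L|-1$ from the source to each line $L$, capacity $1$ from $L$ to each member, and capacity $D$ from each member of $Y$ to the sink. A cut whose source side meets $Y$ in $W$ has capacity at least
\[
D|W|+\sum_L\min\{|L|-1,|L\setminus W|\}\ge\sum_L(|L|-1).
\]
Hence there is an integral flow in which every line sends one unit to all but one of its members. Call that member \emph{chosen}. Each sequence fails to be chosen in at most $D$ of its lines.

Fix these choices for every set of instances. If the test instance appears in the training sample, repeat its label. Otherwise the training labels specify a line in the restriction to the training and test instances, and we predict according to its chosen member. This rule has leave-one-out bound $D$.
\end{proof}

\begin{lemma}[\cite{ACSZ23}]\label{lem:loo}
Suppose that a rule has leave-one-out bound $M$. Given $2m$ independent realizable examples, let $h_t$ be the result of training on the first $t$. With probability at least $1-\delta$, the plurality vote of $h_m,\dots,h_{2m-1}$ has error at most $8(M+\ln(1/\delta))/m$.
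\end{lemma}

\begin{proof}
Let $e_t$ be the error of $h_t$, and let $I_t$ indicate that $h_t$ mispredicts example $t+1$. Sums range over $m\le t<2m$. Condition on the multiset of the first $t+1$ examples and on all later examples. This determines every later indicator, and $I_t=1$ has conditional probability at most $M/m$. Thus $\E\exp(\sum I_t)\le(1+(e-1)M/m)^m\le e^{2M}$.

Given the first $t$ examples, the expectation of $e^{-I_t}$ is at most $e^{-e_t/2}$. Thus $\E\exp(\sum e_t/2-\sum I_t)\le1$. By Cauchy--Schwarz, $\E\exp(\sum e_t/4)\le e^M$. So $\sum e_t\le4(M+\ln(1/\delta))$ with probability at least $1-\delta$. The plurality vote errs only where at least half of the $h_t$ err.
\end{proof}

\section{Upper bound for partial observation}\label{sec:upper}

For nonempty $C\subseteq V$, let $\cH_C$ be the class of all maps $F_C^f$ with $f_v\in\cF_v$. Write $D_C=\sum_{v\in C}\VC(\cF_v)$.

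\begin{lemma}[Exchange lemma]\label{lem:exchange}
We have $\DS(\cH_C)\le16D_C\log(24|C|)$.
\end{lemma}

\begin{proof}
Let $Y$ be a pseudo-cube in the restriction of $\cH_C$ to $Z_1,\dots,Z_m$. Each $y\in Y$ is a sequence of subsets of $V$. Fix rules $f^y$ with $y_i=F_C^{f^y}(Z_i)$ for all $i$.

Draw $y\in Y$ and $J\subseteq[m]$ uniformly and independently. Then draw $y'$ uniformly from the members of $Y$ that agree with $y$ outside $J$. The pairs $(y,y')$ and $(y',y)$ have the same distribution.

Condition on $y$ and $J$, and let $i\in J$. The set from which $y'$ is drawn is a union of $i$-lines. Each has at least two members, and at most one of them has $i$-th coordinate $y_i$. So $y_i'\ne y_i$ with probability at least $1/2$. As $\E|J|=m/2$, the sequences differ in at least $m/4$ coordinates in expectation. Of two distinct sets, at least one is not contained in the other. By symmetry,
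\begin{equation}\label{eq:half}
\E\,|\{i:y_i'\not\subseteq y_i\}|\ge m/8.
\end{equation}

For rules $f$, let
\[
B(y,f)=\{i: y_i\text{ is not $C$-closed under }f\},
\]
and let $\cB_y$ be the family of these sets as $f$ varies. Put $B=B(y,f^{y'})$. Then
\begin{equation}\label{eq:sandwich}
\{i:y_i'\not\subseteq y_i\}\subseteq B\subseteq J.
\end{equation}
The first inclusion is \eqref{eq:least}, since $Z_i\subseteq y_i$. For the second, if $i\notin J$ then $y_i=y_i'$, which is $C$-closed under $f^{y'}$.

The family $\cB_y$ is independent of $J$, and a fixed set $B'$ is contained in $J$ with probability $2^{-|B'|}$. Therefore
\begin{equation}\label{eq:moment}
\E\,2^{|B|}\le\E\sum_{B'\in\cB_y}2^{|B'|}\,1[B'\subseteq J]=\E|\cB_y|.
\end{equation}
For fixed $y$, the set $B(y,f)$ is determined by the values $f_v(y_i)$ with $v\in C$ and $i\in[m]$. Applying \eqref{eq:sauer} to every $\cF_v$ with $\lambda=1/(24|C|)$ gives
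\[
|\cB_y|\le(24|C|)^{D_C}e^{m/24}\le(24|C|)^{D_C}\,2^{m/16}.
\]
Now \eqref{eq:half}, \eqref{eq:sandwich}, \eqref{eq:moment} and Jensen's inequality yield $m/8\le D_C\log(24|C|)+m/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
List the strongly connected components as $C_1,\dots,C_p$, so that no edge goes to an earlier component. For a seed set $X$, let $Z_0=X$ and $Z_j=F^f_{C_j}(Z_{j-1})$. By \eqref{eq:least}, $Z_p\subseteq F^f(X)$. No node of $C_j$, and no in-neighbor of such a node, changes its state after step $j$. So $Z_p$ is $V$-closed, and $Z_p=F^f(X)$ by \eqref{eq:least}. It follows that
\[
Z_j=X\cup\big(F^f(X)\cap(C_1\cup\dots\cup C_j)\big).
\]
Thus every partially observed cascade provides a labeled example $(Z_{j-1},Z_j)$ for each class $\cH_{C_j}$.

Train the rule of Lemma~\ref{lem:ds} for each class, and predict by composing the $p$ predictors. If the composition errs on a left-out cascade, then for some $j$ the $j$-th predictor errs on that cascade's example $(Z_{j-1},Z_j)$. Hence the composition has leave-one-out bound
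\[
\sum_j\DS(\cH_{C_j})\le16\sum_v\VC(\cF_v)\log(24s_v).
\]
Lemma~\ref{lem:loo} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section a \emph{halfspace} is a set $\{x\in\{\pm1\}^d:\langle w,x\rangle\ge0\}$. We first reduce the problem to unions of halfspaces, and then construct a large set that such unions shatter.

\subsection{The latch network}

Let $d,k,g\ge1$ satisfy $2d+g+gk+1\le n/2$. The graph $G(d,k,g)$ has the following $n$ nodes.
\begin{itemize}
\item There are $2d$ \emph{literals} $(i,\sigma)\in[d]\times\{\pm1\}$ and $g$ \emph{selectors}. They have no incoming edges.
\item There are $g$ groups of $k$ \emph{detectors}. A detector of group $j$ has edges from all literals and from selector $j$. If $k\ge2$, each group is also joined into a directed cycle.
\item The \emph{alarm} has an edge from one detector of each group.
\item The other nodes, at least $n/2$ of them, form the \emph{audience}. Each has an edge from the alarm.
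\end{itemize}
There are at most $(2d+3)gk+n$ edges, and every strongly connected component has size at most $k$. For $j\in[g]$ and $x\in\{\pm1\}^d$, let $X_{j,x}$ consist of selector $j$ and the literals $(i,x_i)$, $i\in[d]$.

\begin{lemma}[Network latch]\label{lem:latch}
Let each of $U_1,\dots,U_g$ be a union of $k$ halfspaces. There are LT rules on $G(d,k,g)$ under which the final set of $X_{j,x}$ is
\begin{enumerate}
\item $X_{j,x}$ itself, if $x\notin U_j$;
\item $X_{j,x}$ together with group $j$, the alarm and the audience, if $x\in U_j$.
\end{enumerate}
If $k=1$, the whole trajectory is determined by $j$, $x$ and the bit $1[x\in U_j]$.
\end{lemma}

\begin{proof}
Assign the halfspaces of $U_j$ to the detectors of group $j$, and scale their vectors so that $\|w\|_1\le1/2$. A detector with vector $w$ has threshold $d+1$. It gives weight $1+\sigma w_i$ to literal $(i,\sigma)$, weight $1$ to its selector, and weight $d+1$ to its predecessor on the cycle. All other weights and thresholds are $1$.

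The literals in $X_{j,x}$ contribute $d+\langle w,x\rangle\le d+1/2$. So no detector outside group $j$ ever becomes active. A detector in group $j$ becomes active in round one exactly when $\langle w,x\rangle\ge0$. If none does, the cascade stops. Otherwise the cycle activates the whole group, and the alarm and the audience follow. For $k=1$, these three events occur in rounds one, two and three.
\end{proof}

From any predictor $\widehat F$ we obtain a predictor of the bit $1[x\in U_j]$, by taking the majority state of the audience in $\widehat F(X_{j,x})$. A wrong bit means that at least $n/4$ nodes are mispredicted. So Hamming error $\varepsilon$ gives binary error at most $4\varepsilon$. Conversely, by Lemma~\ref{lem:latch}, the partial observation of $X_{j,x}$ can be computed from the bit. Theorem~\ref{thm:paclower} now gives the following.

\begin{proposition}\label{prop:reduce}
Suppose that unions of $k$ halfspaces shatter $D\ge3$ points of $\{\pm1\}^d$. Then learning the LT model on $G(d,k,g)$ from partial observation requires $\Omega((gD+\log(1/\delta))/\varepsilon)$ examples. For $k=1$, this also holds with full observation.
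\end{proposition}

The same reduction is computationally efficient.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The complement of an intersection of $d$ affine halfspaces over $\{\pm1\}^d$ becomes a union of $d$ halfspaces once a constant coordinate is appended. Take $G(d+1,d,1)$ with $n=O(d)$. Convert labeled examples into partial observations, run the cascade learner with accuracy $\varepsilon/4$, and read the majority state of the audience. This contradicts Assumption~\ref{ass:hard}.
\end{proof}

\subsection{A union of rare events}

Let $h\ge2$, $Q=2^h$ and $k\ge hQ$. Consider the grid $P=\{1,3,\dots,2h-1\}\times[4k]$. For $b\in[k]$ and $a\in[Q]$, define
\[
L_{b,a}=\{(x,\,2b+ax):x=1,3,\dots,2h-1\}\subseteq P.
\]

\begin{lemma}\label{lem:lines}
The sets $U(\mathbf a)=\bigcup_{b\in[k]}L_{b,a_b}$, for $\mathbf a\in[Q]^k$, shatter at least $kh/20$ points of $P$.
\end{lemma}

\begin{proof}
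Draw $\mathbf a$ uniformly. For $(x,y)\in P$, the equation $2b+ax=y$ forces $a\equiv y\pmod2$, and $a$ determines $b$. Hence
\begin{equation}\label{eq:rare}
\sum_{b\in[k]}\Pr[(x,y)\in L_{b,a_b}]\le1/2.
\end{equation}
Fix $b$ and $a$. Suppose that $a\ne a_b$ and yet $L_{b,a}\subseteq U(\mathbf a)$. The set $L_{b,a_b}$ is disjoint from $L_{b,a}$, and each other chosen line meets $L_{b,a}$ at most once. So the $h$ points of $L_{b,a}$ are covered by $h$ distinct chosen lines. These are independent. A union bound over their indices, together with \eqref{eq:rare}, bounds the probability of this event by $2^{-h}$.

The list $\Lambda_b=\{a:L_{b,a}\subseteq U(\mathbf a)\}$ is determined by $U(\mathbf a)$ and contains $a_b$. We have shown that $\E|\Lambda_b|\le1+Q2^{-h}=2$. Writing $H$ for Shannon entropy,
\[
H(\mathbf a\mid U(\mathbf a))\le\sum_b\E\log|\Lambda_b|\le k.
\]
Since $H(\mathbf a)=kh$, there are at least $2^{k(h-1)}\ge2^{kh/2}$ distinct unions. Let $D$ be their VC dimension. As $|P|=4kh$, inequality \eqref{eq:sauer} with $\lambda=1/32$ gives $kh/2\le5D+kh/4$.
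\end{proof}

\subsection{Many grids in one cube}

The next lemma places the Fourier levels of a weight vector at widely separated scales. This device goes back to H{\aa}stad's threshold function with large weights \cite{Has94}.

\begin{lemma}\label{lem:embed}
Let $q=2^\ell$ with $\ell\ge1$, and let $\Gamma=\{-q/2,\dots,q/2\}^6$. There are an index set $\cS$ of size at least $q^2/2$ and points $\xi(S,p)\in\{\pm1\}^{6q^2}$, for $S\in\cS$ and $p\in\Gamma$, with the following property. For any vectors $\alpha^S\in\R^6$, $S\in\cS$, there is $w\in\R^{6q^2}$ such that
\[
\operatorname{sign}\langle w,\xi(S,p)\rangle=\operatorname{sign}\langle\alpha^S,p\rangle\qquad\text{whenever }\langle\alpha^S,p\rangle\ne0.
\]
\end{lemma}

\begin{proof}
Identify vectors of length $q^2$ with functions on $\{\pm1\}^{2\ell}$. Let $\chi_T(z)=\prod_{i\in T}z_i$, and let $\cS$ consist of the subsets of $[2\ell]$ of size at least $\ell$.

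For $S\in\cS$ and an integer $c\in[-q/2,q/2]$, choose a $\pm1$-valued function of $\ell$ of the coordinates in $S$ that equals $1$ on exactly $q/2+c$ of their $q$ settings. Let $\phi_{S,c}$ be its product with $\chi_S$. Under the uniform distribution, $\E[\phi_{S,c}\chi_S]=2c/q$. Also $\E[\phi_{S,c}\chi_T]=0$ if $T\not\subseteq S$, because $\phi_{S,c}$ depends only on coordinates in $S$.

Let $\xi(S,p)=(\phi_{S,p_1},\dots,\phi_{S,p_6})$. For $K\ge1$, let $w=(w_1,\dots,w_6)$ with $w_j=\sum_{T\in\cS}K^{|T|}\alpha_j^T\chi_T$. Then
\[
\frac{\langle w,\xi(S,p)\rangle}{q^2}
=\sum_{T\in\cS,\,T\subseteq S}K^{|T|}\sum_{j=1}^6\alpha_j^T\,\E[\phi_{S,p_j}\chi_T].
\]
This is a polynomial in $K$ of degree at most $|S|$, and the coefficient of $K^{|S|}$ is $(2/q)\langle\alpha^S,p\rangle$. There are finitely many pairs $(S,p)$, so any sufficiently large $K$ works.
\end{proof}

\begin{proposition}\label{prop:union}
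Let $h\ge2$ and $k\ge h2^h$, and let $q\ge32k^2$ be a power of two. Then unions of $k$ halfspaces shatter at least $q^2kh/40$ points of $\{\pm1\}^{6q^2}$.
\end{proposition}

\begin{proof}
For $(x,y)\in P$ put $p(x,y)=(1,x,y,x^2,xy,y^2)$. Its entries are at most $16k^2\le q/2$, so it lies in $\Gamma$. For each line there is a vector $\alpha_{b,a}$ with
\[
\langle\alpha_{b,a},p(x,y)\rangle=1-2(y-2b-ax)^2.
\]
This is positive on $L_{b,a}$ and negative on the rest of $P$.

Let $P_0$ be the shattered set of Lemma~\ref{lem:lines}, and take any binary labeling of $\cS\times P_0$. For each $S$, choose $\mathbf a^S$ such that $U(\mathbf a^S)$ realizes the labels of $\{S\}\times P_0$. For each $b\in[k]$, apply Lemma~\ref{lem:embed} to the vectors $\alpha^S=\alpha_{b,a_b^S}$. The resulting halfspace contains $\xi(S,p(x,y))$ exactly when $(x,y)\in L_{b,a^S_b}$. The union of these $k$ halfspaces therefore realizes the labeling. Since all labelings are realized, the $|\cS||P_0|\ge q^2kh/40$ points $\xi(S,p(x,y))$ are distinct and shattered.
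\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:params}

The LT rules of a node $v$ have VC dimension at most $|N(v)|+1$. So the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $R=\lfloor\sqrt r/10\rfloor\le n/10$. Suppose that $d\le R$, $gk\le R$ and $k\le s$. Then $2d+g+gk+1\le4R+1\le n/2$, and $(2d+3)gk+n\le5R^2+r/2\le r$. Hence $G(d,k,g)$ is an $(n,r,s)$-graph.

First take $k=1$ and $d=g=R$. Halfspaces shatter any $d$ linearly independent points of the cube. Proposition~\ref{prop:reduce} gives the lower bound
\begin{equation}\label{eq:linear}
\Omega\big((r+\log(1/\delta))/\varepsilon\big),
\end{equation}
even with full observation. This proves the theorem for $s<8$.

Now let $s\ge8$. Let $q$ be the largest power of two with $6q^2\le R$, and set
\[
d=6q^2,\qquad k=\min\big\{s,\lfloor\sqrt{q/32}\rfloor\big\},\qquad g=\lfloor R/k\rfloor.
\]
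Let $h$ be the largest integer with $h2^h\le k$. We have $q^2\ge R/24=\Omega(\sqrt n)$ and $s\le n$. For large $n$, it follows that $k\ge8$, $h\ge2$, and $h=\Omega(\log k)=\Omega(\log(2s))$. Proposition~\ref{prop:union} gives a shattered set of size $D$ with
\[
gD\ge\frac R{2k}\cdot\frac{q^2kh}{40}=\Omega(R^2h)=\Omega(r\log(2s)).
\]
Proposition~\ref{prop:reduce} completes the proof.\qed

\section{Learning with full observation}\label{sec:full}

Fix a node $v$. A trajectory imposes one constraint on the parameters of $v$ for each $t<n$ with $v\notin A_t$:
\[
\sum_{u\in A_t\cap N(v)}w_{uv}-\theta_v\ \begin{cases}\ge0&\text{if }v\in A_{t+1},\\ \le-1&\text{otherwise.}\end{cases}
\]
For a realizable sample, a large multiple of the true parameter vector satisfies all constraints. The \emph{fitted rule} of $v$ is given by the unique nonnegative solution of least Euclidean norm. It can be computed in polynomial time by convex quadratic programming.

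\begin{lemma}\label{lem:support}
In a realizable sample, at most $|N(v)|+1$ trajectories have a constraint for $v$ that is violated by the solution fitted to all the other trajectories.
\end{lemma}

\begin{proof}
By the optimality conditions, the solution for the whole sample is a nonnegative combination of inward normals of tight constraints, including the nonnegativity constraints. By Carath\'eodory's theorem for cones, $|N(v)|+1$ of them suffice. Deleting a trajectory that contributes none of these leaves the solution optimal, and this solution satisfies the deleted constraints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The lower bound is \eqref{eq:linear}. For the upper bound, treat trajectories as labels and predict by running the fitted rules. If they satisfy all constraints of a trajectory, they reproduce it from its seed set. So Lemma~\ref{lem:support} gives leave-one-out bound $r+n$. Apply Lemma~\ref{lem:loo}, and output the last set of the predicted trajectory.
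\end{proof}

\section{Bounding the VC dimension}\label{sec:vc}

As in the end-to-end upper bound of \cite{DMM26}, we expand every instance into its trajectory and count the trajectories that can occur together. Their count uses the Littlestone dimension, which is quadratic in the in-degree for threshold rules. We replace it by the number of mistakes in a random order, as is done for sequential covers in \cite{WHGS22}.

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
For the lower bound, take $s=n$ in Section~\ref{sec:params}. By Lemma~\ref{lem:latch}, the final state of the alarm shatters $gD=\Omega(r\log n)$ seed sets.

For the upper bound, fix seed sets $X_1,\dots,X_m$. Let $\mathcal T$ be the set of $m$-tuples of their trajectories realized by LT rules. Fix a tuple in $\mathcal T$ and an ordering of $[m]$. Call $(i,u)$ a \emph{mistake} if the solution for node $u$ fitted to the trajectories preceding $i$ violates a constraint of trajectory $i$.

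Let the ordering be uniformly random. Given the set of the first $j$ indices, the last of them is uniform in that set. By Lemma~\ref{lem:support}, it has at most $(r+n)/j$ mistakes in expectation. By Markov's inequality, at least half of the orderings have at most $M=2(r+n)(1+\ln m)$ mistakes in total. So there is one ordering for which at least half of the tuples in $\mathcal T$ have at most $M$ mistakes. Fix it.

Encode such a tuple by listing its mistakes $(i,u)$, each with the activation time of $u$ in trajectory $i$, an element of $[n]\cup\{\infty\}$. The list determines the tuple. Indeed, once the preceding trajectories are known, so are the fitted rules. We then generate trajectory $i$ round by round, using the listed times for the listed nodes and the fitted rules for the others. Hence
\[
|\mathcal T|\le2\big(mn(n+1)+1\big)^{M}.
\]
If $\cH_v$ shatters the seed sets, then $2^m\le|\mathcal T|$. Since $r+n\le n^2$, this gives $m=O((r+n)\log^2n)$.
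\end{proof}

\begin{thebibliography}{HMMS26}\small
\bibitem[ACSZ23]{ACSZ23} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem[CEPT26]{CEPT26} D. Chistikov, L. Estrada, M. Paterson, P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.
\bibitem[CMK19]{CMK19} M. Csik\'os, N. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 2019.
\bibitem[DMM26a]{DMM26} I. Doron-Arad, I. Mehalel, E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
\bibitem[DMM26b]{DMM26b} I. Doron-Arad, I. Mehalel, E. Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
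\bibitem[DS14]{DS14} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem[EA07]{EA07} D. Eisenstat, D. Angluin. The VC dimension of $k$-fold union. \emph{Inf. Process. Lett.}, 2007.
\bibitem[EHKV89]{EHKV89} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inf. Comput.}, 1989.
\bibitem[Eis09]{Eis09} D. Eisenstat. $k$-fold unions of low-dimensional concept classes. \emph{Inf. Process. Lett.}, 2009.
\bibitem[Gra78]{Gra78} M. Granovetter. Threshold models of collective behavior. \emph{Amer. J. Sociology}, 1978.
\bibitem[H{\aa}s94]{Has94} J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem[HMM26]{HMM26} S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
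\bibitem[HMMS26]{HMMS26} S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. Preprint, 2026.
\bibitem[HXKL16]{HXKL16} X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. NeurIPS, 2016.
\bibitem[Jos+25]{Jos25} N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
\bibitem[KKT03]{KKT03} D. Kempe, J. Kleinberg, \'E. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
\bibitem[KS09]{KS09} A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.
\bibitem[Maa94]{Maa94} W. Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 1994.
\bibitem[NPS15]{NPS15} H. Narasimhan, D. Parkes, Y. Singer. Learnability of influence in networks. NeurIPS, 2015.
\bibitem[Pab26]{Pab26} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. Preprint, 2026.
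\bibitem[Qiu+24]{Qiu24} Z. Qiu et al. Learning the topology and behavior of discrete dynamical systems. arXiv:2402.11686, 2024.
\bibitem[WHGS22]{WHGS22} C. Wu, M. Heidari, A. Grama, W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.
\bibitem[WT22]{WT22} Y. Wang, G. Tong. Learnability of competitive threshold models. arXiv:2205.03750, 2022.
\end{thebibliography}

\end{document}
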